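\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Pc}{\mathcal P_c(\R^d)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\OT}{OT}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{A Sharp Intrinsic-Dimension Bound\\ for the Sinkhorn Wasserstein Gradient Flow}
\author{Claude}
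\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein gradient flow of the Sinkhorn divergence, started from a density on $\R^d$, is known to have long-time squared error $O(\varepsilon d)$. We ask how much this improves when the target $p$ has low intrinsic dimension. We measure the latter by the entropic self-cost $k=\OT_\varepsilon(p,p)/\varepsilon$, which is at most one plus the metric entropy of $\supp p$ at scale $\sqrt\varepsilon$. For compactly supported laws with $q_0\ll\mathcal L^d$, we prove $\limsup_{t\to\infty}W_2^2(q_t,p)\le C\varepsilon d^{2/3}k^{1/3}$ with a universal constant $C$. The cube root is sharp: for each fixed ratio $k/d\le1$ and all large $d$, targets built from Reed--Muller codes attain the bound up to a universal factor. We also show that targets with only polynomially many atoms can have error at least $c\varepsilon\sqrt{d\log d}$. Thus the flow benefits from low intrinsic dimension, but the ambient dimension cannot be removed from its error.
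\end{abstract}

\section{Introduction}

Several generative models move a law $q_t$ toward a data law $p$ along the Wasserstein gradient flow of the Sinkhorn divergence $S_\varepsilon(\cdot,p)$~\cite{wflow,he}. For compactly supported laws on $\R^d$ and an absolutely continuous initial law, Feng~\cite{feng} proved
\begin{equation}
\limsup_{t\to\infty}W_2^2(q_t,p)\le5.013\,\varepsilon d.
\label{eq:feng}
\end{equation}
In these applications $d$ is very large, and \eqref{eq:feng} is informative only if $\varepsilon$ is below the average variance of one coordinate of the data. The data, however, are usually believed to have far fewer than $d$ degrees of freedom. Can the ambient dimension in \eqref{eq:feng} be replaced by an intrinsic dimension of the target?

We show that exactly one third of it, in the exponent, can be replaced. With $k=\OT_\varepsilon(p,p)/\varepsilon$, we obtain
\[
\limsup_{t\to\infty}W_2^2(q_t,p)\le C\,\varepsilon\,d^{2/3}k^{1/3},
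\]
and this function of $k/d$ is optimal up to the constant. One has $k\le\log K$ for a target with $K$ atoms. For a Lipschitz image of an $r$-dimensional cube, $k$ is at most $r$ times a logarithmic factor. If the data have unit variance per coordinate, the relative error is therefore small for $\varepsilon\ll(d/k)^{1/3}$, whereas \eqref{eq:feng} requires $\varepsilon\ll1$.

The difficulty is that the factor $d$ in \eqref{eq:feng} comes from the self-plan of $q_t$, a law which is full-dimensional whatever the target is. We prove that a self-plan with large conditional variance must produce a definite amount of contraction. Near equilibrium the target has to balance this contraction, and an information inequality limits the ability of a simple target to do so. For the lower bounds we construct stable stationary laws far from the target. These examples also show that, in high dimension, a smooth initial density does not guarantee convergence.

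\subsection{Related work}

The Sinkhorn divergence was proposed as a generative loss by Genevay, Peyr\'e, and Cuturi~\cite{genevay}. Feydy et al.~\cite{feydy} proved its positivity and convexity. Well-posedness of its flow is due to Carlier, Chizat, and Laborde~\cite{ccl} on compact domains and to Han et al.~\cite{wflow} on $\R^d$. Hardion and Lacombe~\cite{hl} proved convergence between Gaussian laws when the initial law is nonsingular, and suggested that an initial density might be enough in general.

The closest work is that of Feng~\cite{feng}. We use that paper's bound on the time-averaged divergence of the velocity, its Fourier representation of the self-plan, and its posterior resampling argument. Lin and Rigollet~\cite{lin} also use entropy as an auxiliary Lyapunov functional, for interaction energies. Stable spurious critical points of the sliced Wasserstein loss are constructed in~\cite{sliced}.

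In statistics, entropic transport is known to adapt to the simpler of its two marginals: see Stromme~\cite{stromme} and Groppe and Hundrieser~\cite{groppe}. Our results show that the long-time error of the flow adapts only partially.

The upper bound draws on the commutation relation in Bargmann's space~\cite{bargmann}, on the mutual information bounds of Russo and Zou~\cite{russo} and Xu and Raginsky~\cite{xu}, and on Maurey's averaging argument~\cite{pisier}. The matching example uses the theorem of Kudekar et al.~\cite{kudekar} that Reed--Muller codes achieve capacity on erasure channels. It also uses the nesting property of these codes, which was exploited by Reeves and Pfister~\cite{reeves}. The passage from erasures to weight distributions follows an idea of Samorodnitsky~\cite{samorodnitsky}. We carry it out with the Edwards--Sokal coupling~\cite{es}.

\section{Notation}

Let $\Pc$ be the set of compactly supported probability measures on $\R^d$, let $\mathcal L^d$ be Lebesgue measure, and let $W_2$ be the quadratic Wasserstein distance. The Euclidean norm is $\norm\cdot$, and $\norm\cdot_2$ is the $L^2$ norm of a function or random vector. For two sets, $\dist$ is the smallest distance between a point of one and a point of the other. We write $I(X;Y)$ for mutual information, with natural logarithms, and $\preceq$ for the order on symmetric matrices and self-adjoint operators. Operators act on vector-valued functions one component at a time. For a multi-index $\gamma$, the symbols $x^\gamma$, $\gamma!$, and $|\gamma|$ have their usual meanings. The letters $c,C$ denote positive universal constants that may change from line to line.

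\section{Problem setup and main results}

For $\mu,\nu\in\Pc$ and $\varepsilon>0$, let
\begin{align*}
\OT_\varepsilon(\mu,\nu)&=\min_{X\sim\mu,\ Y\sim\nu}\Bigl\{\tfrac12\E\norm{X-Y}^2+\varepsilon I(X;Y)\Bigr\},\\
S_\varepsilon(\mu,\nu)&=\OT_\varepsilon(\mu,\nu)-\tfrac12\OT_\varepsilon(\mu,\mu)-\tfrac12\OT_\varepsilon(\nu,\nu).
\end{align*}
The optimal plan $\pi_{\mu,\nu}$ is the unique coupling of the Gibbs form $e^{x\cdot y/\varepsilon}\alpha(dx)\beta(dy)$~\cite{nutz}. This form defines the conditional law of $Y$ given $X=x$ for every $x\in\R^d$, and we denote its mean by $T_{\mu,\nu}(x)$. The Sinkhorn flow with target $p$ is
\begin{equation}
\partial_tq_t+\nabla\cdot(q_tV_{q_t,p})=0,\qquad V_{q,p}=T_{q,p}-T_{q,q}.
\label{eq:flow}
\end{equation}

We measure the intrinsic dimension of the target by
\[
k_\varepsilon(p):=\OT_\varepsilon(p,p)/\varepsilon.
\]
If $p$ has $K$ atoms, the diagonal coupling gives $k_\varepsilon(p)\le\log K$. If $N$ balls of radius $\sqrt\varepsilon$ cover $\supp p$, resampling within the cells of an associated partition gives $k_\varepsilon(p)\le1+\log N$. In particular, $k_\varepsilon(p)\le1+r\log(1+L\sqrt{r/\varepsilon})$ if $p$ is supported on an $L$-Lipschitz image of $[0,1]^r$.

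\begin{theorem}[Intrinsic-dimension bound]\label{thm:main}
Let $d\ge1$, $\varepsilon>0$, and $q_0,p\in\Pc$ with $q_0\ll\mathcal L^d$. Put $k=k_\varepsilon(p)$. The solution of \eqref{eq:flow} satisfies
\begin{equation}
\limsup_{t\to\infty}W_2^2(q_t,p)\le C\,\varepsilon\,d^{2/3}k^{1/3}.
\label{eq:main}
\end{equation}
Moreover, if $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of the covariance of $p$, then
\begin{equation}
\limsup_{t\to\infty}W_2^2(q_t,p)\le C\varepsilon\mathcal F,\qquad
\mathcal F:=\min_{0\le m\le d}\Bigl\{k+m^{2/3}k^{1/3}+\sum_{i>m}(\lambda_i/\varepsilon)^{1/3}\Bigr\}.
\label{eq:spectral}
\end{equation}
\end{theorem}

\begin{theorem}[Sharpness]\label{thm:sharp}
For every $\kappa\in(0,1]$ there is $d_0(\kappa)$ with the following property. For all $d\ge d_0(\kappa)$ and $\varepsilon>0$, there are a target $p$, uniform on at most $e^{\kappa d}$ points of $\R^d$, and an initial law with a $C_c^\infty$ density such that
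\[
W_2^2(q_t,p)\ge\dist^2(\supp q_t,\supp p)\ge c\,\varepsilon\,\kappa^{1/3}d\qquad\text{for all }t\ge0.
\]
The constant $c$ does not depend on $\kappa$.
\end{theorem}

Consequently, the worst long-time error over targets with $k_\varepsilon(p)\le\kappa d$ has exact order $\varepsilon\kappa^{1/3}d$ for large $d$. The next theorem shows that the ambient dimension still matters for much simpler targets.

\begin{theorem}[Targets with few atoms]\label{thm:few}
There is a universal $C_0$ with the following property. If $d\ge4$, $C_0\log d\le k\le d$, and $\varepsilon>0$, there are a target $p$ with at most $e^k$ atoms and an initial law with a $C_c^\infty$ density such that
\[
W_2^2(q_t,p)\ge\dist^2(\supp q_t,\supp p)\ge c\,\varepsilon\sqrt{dk}\qquad\text{for all }t\ge0.
\]
\end{theorem}

\begin{remark}[Scope of the results]
The bound \eqref{eq:spectral} does not depend on $d$ when the covariance spectrum decays fast enough. By Theorem~\ref{thm:few}, small metric entropy is no substitute for such linear structure. Sharpness of \eqref{eq:main} is proved for each fixed ratio $k/d$ as $d\to\infty$. When $k$ grows slowly with $d$, our results leave a gap between $\sqrt{dk}$ and $d^{2/3}k^{1/3}$.
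\end{remark}

The dilation $x\mapsto x/\sqrt\varepsilon$ carries the flow to the flow with parameter $1$, and it divides $W_2^2$, $\OT_\varepsilon$, and the $\lambda_i$ by $\varepsilon$. \emph{From now on we take $\varepsilon=1$ and drop it from the notation.}

\section{Well-posedness and energy dissipation}

We collect the known facts that we use. Write $V_t=V_{q_t,p}$ and $v_t=\norm{V_t}_{L^2(q_t)}$.

\begin{proposition}[{\cite{wflow}; \cite[Theorem~4.2, Lemmas~4.3 and~6.2]{feng}}]\label{prop:flow}
For $q_0,p\in\Pc$, equation \eqref{eq:flow} has exactly one global solution whose support is bounded on bounded time intervals. It is transported by the characteristics of $V_t$, and $V_t$ is bounded on $\R^d$, uniformly on such intervals. For every $T>0$,
\begin{equation}
S(q_T,p)+\int_0^Tv_t^2\,dt=S(q_0,p).
\label{eq:edi}
\end{equation}
If $q_0\ll\mathcal L^d$, then also
\begin{equation}
\limsup_{T\to\infty}\frac1T\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt\le0.
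\label{eq:avgdiv}
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:known}
Consider laws supported in a fixed closed ball.
\begin{enumerate}
\item[(a)] $DT_{\mu,\nu}(x)=\Cov(Y\mid X=x)$ under $\pi_{\mu,\nu}$ \textup{\cite[Lemma~4.1]{feng}}.
\item[(b)] $S(\cdot,p)$ is nonnegative, weakly continuous, and convex under mixtures. Its first variation $f$ at $q$ satisfies $\nabla f=-V_{q,p}$ and $S(q',p)\ge S(q,p)+\int f\,d(q'-q)$ \textup{\cite{feydy}}.
\item[(c)] The map $q\mapsto V_{q,p}$ is continuous from $W_2$ to the uniform norm on the ball \textup{\cite{ccl,wflow}}.
\end{enumerate}
\end{proposition}

\section{Auxiliary results}

\subsection{Self-plan estimates}

Let $q\in\Pc$ and $(X,Z)\sim\pi_{q,q}$. This pair is exchangeable, and the operator $Pg(x)=\E[g(Z)\mid X=x]$ on $L^2(q)$ is self-adjoint with $0\preceq P\preceq I$ \cite[proof of Proposition~5.2]{feng}. For the coordinate functions $x_i$ of any orthonormal basis, set
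\[
B_i=\ip{x_i}{(I-P^2)x_i}=\E\Var(Z_i\mid X),\qquad A_i=\ip{x_i}{P(I-P)x_i}\ge0,
\]
and put $B=\sum_iB_i$ and $A=\sum_iA_i$. Since $(1-s)^2\le1-s\le1-s^2$ on $[0,1]$,
\begin{equation}
\norm{(I-P)x_i}_2^2\le B_i,\qquad \E\norm{X-Z}^2\le2B.
\label{eq:basic}
\end{equation}

\begin{proposition}\label{prop:self}
For every $w\in\R^d$ and every $i$,
\begin{gather}
\E e^{w\cdot(X-Z)}\le e^{\norm w^2/2},\label{eq:subg}\\
B_i^2\le2A_i.\label{eq:ccr}
\end{gather}
\end{proposition}

\begin{proof}
Write $\pi_{q,q}=e^{x\cdot z}\alpha(dx)\alpha(dz)$, where $\alpha$ has a bounded density with respect to $q$. With $\nu=e^{\norm x^2/2}\alpha$, completing the square and taking Fourier transforms gives
\[
e^{-\norm w^2/2}\,\E e^{w\cdot(X-Z)}=\iint e^{-\norm{x-z-w}^2/2}\nu(dx)\nu(dz)
=(2\pi)^{-d/2}\int e^{-\norm\xi^2/2}\cos(\xi\cdot w)\,|\widehat\nu(\xi)|^2\,d\xi.
\]
The last expression is largest at $w=0$, where it equals $1$. This proves \eqref{eq:subg}.

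For $g\in L^2(q)$, put $\mu_\gamma(g)=\int z^\gamma g\,d\alpha$. Expanding $e^{x\cdot z}$ gives $\ip g{Pg'}=\sum_\gamma\mu_\gamma(g)\mu_\gamma(g')/\gamma!$. Since $P1=1$,
\begin{align*}
2\ip g{x_i}=2\ip{x_ig}{P1}
&=2\sum_\gamma\frac{\mu_{\gamma+e_i}(g)\,\mu_\gamma(1)}{\gamma!}
\le\sum_\gamma\frac{\mu_{\gamma+e_i}(g)^2}{(\gamma+e_i)!}+\sum_\gamma\frac{(1+\gamma_i)\,\mu_\gamma(1)^2}{\gamma!}\\
&\le\ip g{Pg}+1+\ip{x_i}{Px_i}.
\end{align*}
The last step uses $\sum_\gamma\gamma_i\mu_\gamma(1)^2/\gamma!=\sum_\gamma\mu_\gamma(x_i)^2/\gamma!$. Now take $g=\chi(P)x_i$, where $\chi(s)=s+t(1-s^2)$ and $t>0$. For $s\in[0,1]$,
\[
2\chi(s)-s\chi(s)^2-s=(1-s^2)\bigl(2t-t^2s+s(1-ts)^2\bigr)\ge2t(1-s^2)-2t^2s(1-s).
\]
The spectral theorem yields $2tB_i-2t^2A_i\le1$ for all $t>0$, which is \eqref{eq:ccr}.
\end{proof}

\subsection{A dimension-free comparison with the Sinkhorn divergence}

For $(X,Y)\sim\pi_{q,p}$, let $U=\E\tr\Cov(Y\mid X)$, so that
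\begin{equation}
\E\norm{X-Y}^2=\norm{X-T_{q,p}(X)}_2^2+U.
\label{eq:pyth}
\end{equation}
Recall that $k=\OT(p,p)$.

\begin{lemma}\label{lem:compare}
For $q,p\in\Pc$, we have $U\le4S(q,p)+2k$ and $S(q,p)\le\E\norm{X-Y}^2+2k$.
\end{lemma}

\begin{proof}
Given $X$, draw two independent copies $Y_1,Y_2$ of $Y$. Then $I(X;Y_1,Y_2)\le2I(X;Y)$. As in \cite[proof of Theorem~6.4]{feng}, let $X'$ be a conditionally independent copy of $X$ given $(Y_1,Y_2)$. Using $(X,X')$ as a competitor and applying data processing, we get
\begin{align*}
\OT(q,q)&\le\E\norm{X-\E[X\mid Y_1,Y_2]}^2+2I(X;Y)\\
&\le\E\norm{X-\tfrac12(Y_1+Y_2)}^2+2I(X;Y)=2\OT(q,p)-\tfrac12U.
\end{align*}
Hence $2S(q,p)\ge U/2-k$. Next, draw $\widehat Y$ from $\pi_{p,p}(\cdot\mid Y)$, independently of $X$ given $Y$. Self-costs are nonnegative, so
\[
S(q,p)\le\tfrac12\E\norm{X-\widehat Y}^2+I(X;\widehat Y)\le\E\norm{X-Y}^2+\E\norm{Y-\widehat Y}^2+I(Y;\widehat Y).
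\]
The last two terms sum to at most $2k$.
\end{proof}

\subsection{Traps}

For a nonzero positive measure $\alpha$ with finite support, define
\[
\varphi_\alpha(x)=\log\int e^{x\cdot z}\alpha(dz),\qquad
\alpha_x=e^{x\cdot z-\varphi_\alpha(x)}\alpha(dz),\qquad
N_\alpha=\int e^{\varphi_\alpha}d\alpha,\qquad
q_\alpha=\frac{e^{\varphi_\alpha}\alpha}{N_\alpha}.
\]
The tilted law $\alpha_x$ has mean $\nabla\varphi_\alpha(x)$ and covariance $D^2\varphi_\alpha(x)$. We call a pair $(\alpha,\beta)$ of such measures a \emph{trap} if
\[
\nabla\varphi_\alpha(x)=\nabla\varphi_\beta(x)\quad\text{and}\quad D^2\varphi_\alpha(x)\succ D^2\varphi_\beta(x)\qquad\text{for all }x\in\supp\alpha.
\]
Its \emph{target} is $p=\int\beta_x\,q_\alpha(dx)$, which has the same support as $\beta$.

\begin{lemma}\label{lem:trap}
Let $(\alpha,\beta)$ be a trap in $\R^n$ with target $p$, and let $\Delta=\dist(\supp\alpha,\supp\beta)>0$. Regard $p$ as a law on $\R^d$ for some $d\ge n$. Then there is an initial law with a density in $C_c^\infty(\R^d)$ such that $\dist(\supp q_t,\supp p)\ge\Delta/2$ for all $t\ge0$.
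\end{lemma}

\begin{proof}
First let $d=n$. The couplings $q_\alpha(dx)\alpha_x(dz)$ and $q_\alpha(dx)\beta_x(dy)$ have the Gibbs form, with second marginals $q_\alpha$ and $p$. They are therefore optimal, and $V_{q_\alpha,p}=-\nabla f$ with $f=\varphi_\alpha-\varphi_\beta$.

Choose $a>0$ and $0<\delta\le\Delta/2$ so that the closed $\delta$-balls around the atoms of $\alpha$ are disjoint and $D^2f\succeq aI$ on them. Let $\mathcal Q$ be the set of laws that give each ball the same mass as $q_\alpha$. By Proposition~\ref{prop:known}(b),
\[
S(q,p)-S(q_\alpha,p)\ge\int f\,d(q-q_\alpha)\ge\frac a2W_2^2(q,q_\alpha),\qquad q\in\mathcal Q.
\]
By part (c), there is thus $\eta>0$ such that $\norm{V_{q,p}+\nabla f}\le a\delta/4$ on the balls whenever $q\in\mathcal Q$ and $S(q,p)\le S(q_\alpha,p)+\eta$.

Let $q_0$ be a mollification of $q_\alpha$, supported in the balls of radius $\delta/4$, with $S(q_0,p)\le S(q_\alpha,p)+\eta$. The energy does not increase. So, as long as no characteristic from $\supp q_0$ has left its $\delta$-ball, a characteristic $X_t$ that starts near the atom $x$ satisfies
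\[
\frac12\frac d{dt}\norm{X_t-x}^2\le-a\norm{X_t-x}^2+\frac{a\delta}4\norm{X_t-x}.
\]
It therefore stays within $\delta/2$ of $x$. Since the velocity is bounded on bounded time intervals, no characteristic ever leaves its ball.

For $d>n$, use the initial law $q_0\otimes\nu$ with $\nu$ smooth and compactly supported, and the target $p\otimes\delta_0$. Products of Gibbs plans are Gibbs plans. By uniqueness, the flow is the product of the two flows, and the bound persists.
\end{proof}

\section{Main proofs and lemmas}

\subsection{The upper bound}

We first prove an inequality for an arbitrary pair of laws.

\begin{proposition}\label{prop:static}
Let $q,p\in\Pc$ and $(X,Y)\sim\pi_{q,p}$. Put $V=V_{q,p}$, $v=\norm V_{L^2(q)}$, and $\omega(s)=s+d^{2/3}s^{1/3}$. Then
\begin{align}
\E\norm{X-Y}^2&\le4\int\nabla\cdot V\,dq+C\bigl(\mathcal F+\omega(v^2)\bigr),\label{eq:static-div}\\
\E\norm{X-Y}^2&\le8S(q,p)+C\bigl(\mathcal F+\omega(v^2)\bigr).\label{eq:static-S}
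\end{align}
\end{proposition}

\begin{proof}
Work in an eigenbasis of the covariance of $p$, and put $\Theta=k+v^2$. Since $T_{q,p}=Px+V$, equations \eqref{eq:basic} and \eqref{eq:pyth} give
\begin{equation}
\E\norm{X-Y}^2\le U+2B+2v^2.
\label{eq:cost}
\end{equation}

\noindent\textbf{Step 1. Bound $A$ by the information in the target.}
Draw $(X,Z)\sim\pi_{q,q}$. Draw $Y$ from $\pi_{q,p}(\cdot\mid X)$ and then $\widehat Y$ from $\pi_{p,p}(\cdot\mid Y)$. Obtain $Y'$ and $\widehat Y'$ from $Z$ in the same way, with fresh randomness at each step. The Markov chain
\[
\widehat Y'-Y'-Z-X-Y-\widehat Y
\]
has the same law as its reversal. Also $\E\norm{Y-\widehat Y}^2\le2k$ and $I(Y;\widehat Y)\le k$. Put $W=\widehat Y-\widehat Y'$. Conditioning on $X$ gives $\E[(X-Z)\cdot Y]=\ip{x-Px}{Px+V}$. Using the reversal symmetry,
\[
A=\tfrac12\E[(X-Z)\cdot W]+\E[(X-Z)\cdot(Y-\widehat Y)]-\ip{x-Px}V.
\]
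By \eqref{eq:basic}, the last two terms are at most $C\sqrt{B\Theta}$.

Given $(X,Z)$, the variables $\widehat Y$ and $\widehat Y'$ are independent, with laws depending only on $X$ and only on $Z$, respectively. Hence
\[
I(X-Z;W)\le I(X;\widehat Y)+I(Z;\widehat Y')\le2k.
\]
Let $g=t(X-Z)\cdot W-t^2\norm W^2/2$ with $t>0$. By \eqref{eq:subg}, the integral of $e^g$ under the product of the laws of $X-Z$ and $W$ is at most $1$. The Donsker--Varadhan inequality gives $\E g\le2k$. Optimizing in $t$, we get $\E[(X-Z)\cdot W]\le2\sqrt k\,\norm W_2$. By \eqref{eq:basic} and \eqref{eq:cost},
\[
\norm W_2\le2\norm{Y-\widehat Y}_2+2\norm{X-Y}_2+\norm{X-Z}_2\le C\sqrt{B+U+\Theta}.
\]
We conclude that
\begin{equation}
A\le C\sqrt{\Theta\,(B+U+\Theta)}.
\label{eq:A}
\end{equation}

\noindent\textbf{Step 2. Bound $B$.}
Let $m$ attain the minimum in \eqref{eq:spectral}. By \eqref{eq:ccr}, \eqref{eq:A}, and Young's inequality,
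\[
\sum_{i\le m}B_i\le\sqrt{2mA}\le\tfrac13(B+U+\Theta)+Cm^{2/3}\Theta^{1/3}.
\]
For $i>m$, note that $(I-P)x_i$ has mean zero and $Px_i=\E[Y_i\mid X]-V_i$. Thus
\[
A_i=\ip{(I-P)x_i}{Px_i-\E Y_i}\le\sqrt{B_i}\,\bigl(\sqrt{\lambda_i}+\norm{V_i}_2\bigr).
\]
With \eqref{eq:ccr} this gives $B_i\le C(\lambda_i^{1/3}+\norm{V_i}_2^{2/3})$. By H\"older's inequality, $\sum_i\norm{V_i}_2^{2/3}\le d^{2/3}v^{2/3}$. Summing over all $i$ and absorbing $B/3$, we obtain
\begin{equation}
B\le\tfrac12U+C\bigl(\mathcal F+\omega(v^2)\bigr).
\label{eq:B}
\end{equation}

\noindent\textbf{Step 3. Bound $U$ and conclude.}
By \eqref{eq:cost} and \eqref{eq:B}, $\E\norm{X-Y}^2\le2U+C(\mathcal F+\omega(v^2))$. Lemma~\ref{lem:compare} now gives \eqref{eq:static-S}. Proposition~\ref{prop:known}(a) gives $U-B=\int\nabla\cdot V\,dq$. Combined with \eqref{eq:B}, this yields $U\le2\int\nabla\cdot V\,dq+C(\mathcal F+\omega(v^2))$, and \eqref{eq:static-div} follows.
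\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\E_t$ denote expectation under $\pi_{q_t,p}$. We average \eqref{eq:static-div} along the flow. Since $\omega$ is concave and increasing, \eqref{eq:edi} gives
\[
\frac1T\int_0^T\E_t\norm{X-Y}^2dt\le\frac4T\int_0^T\!\!\int\nabla\cdot V_t\,dq_t\,dt+C\mathcal F+C\,\omega\Bigl(\frac{S(q_0,p)}T\Bigr).
\]
By \eqref{eq:avgdiv}, the limit superior of the left side is at most $C\mathcal F$. The energy is monotone, so Lemma~\ref{lem:compare} gives $\lim_{t\to\infty}S(q_t,p)\le C\mathcal F$.

Put $\eta_t=\int_t^{t+1}v_s^2\,ds$, which tends to zero by \eqref{eq:edi}. Choose $s\in[t,t+1]$ with $v_s^2\le\eta_t$. Coupling along characteristics gives $W_2^2(q_t,q_s)\le\eta_t$. Applying \eqref{eq:static-S} to $q_s$, we get
\[
W_2^2(q_t,p)\le2\eta_t+16S(q_t,p)+C\bigl(\mathcal F+\omega(\eta_t)\bigr).
\]
This proves \eqref{eq:spectral}. If $k\le d$, the choice $m=d$ gives \eqref{eq:main}. If $k>d$, then \eqref{eq:main} follows from \eqref{eq:feng}.
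\end{proof}

\subsection{Sharpness via Reed--Muller codes}

The stationary law will be uniform on a rescaled code. Each atom of the target will be a small, amplified piece of a codeword.

Let $d=2^\ell$ and index the coordinates by $\mathbb F_2^\ell$. The Reed--Muller code $\mathcal C(r,\ell)\subset\{\pm1\}^d$ consists of the vectors $z_i=(-1)^{Q(i)}$, where $Q$ is a polynomial over $\mathbb F_2$ of degree at most $r$. It is a group under coordinatewise multiplication and contains $-\mathbf1$. It is invariant under the affine group of $\mathbb F_2^\ell$, which acts doubly transitively on the coordinates. Its rate is
\[
R(r,\ell):=d^{-1}\log_2|\mathcal C(r,\ell)|=\Prob\bigl(\mathrm{Bin}(\ell,\tfrac12)\le r\bigr).
\]
Its restriction to an affine subspace of codimension $j$ is a copy of $\mathcal C(r,\ell-j)$. For a set $J$ of coordinates, let $\mathcal C_J$ be the subgroup of codewords equal to $1$ on $J$. Let $\cl J$ be the set of coordinates at which all elements of $\mathcal C_J$ equal $1$.

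\begin{lemma}\label{lem:bec}
Suppose that $\ell\to\infty$ and $R(r,\ell)\to R\in(0,1)$. Let $J$ contain each coordinate independently with a fixed probability $t\in(0,R)$. Then $\Prob(i\in\cl(J\setminus\{i\}))\to0$.
\end{lemma}

\begin{proof}
Kudekar et al.~\cite{kudekar} prove the following for Reed--Muller codes of growing length whose rates tend to $R'\in(0,1)$. If bits are erased independently with probability $t<1-R'$, the probability that a given bit cannot be recovered tends to zero. Apply this to the dual codes $\mathcal C(\ell-r-1,\ell)$, whose rates tend to $1-R$, with erased set $J$. If $i\in\cl(J\setminus\{i\})$, some dual codeword has support containing $i$ and contained in $J\cup\{i\}$. If also $i\in J$, which is an independent event of probability $t$, then bit $i$ cannot be recovered.
\end{proof}

For $h>0$, give $z\in\mathcal C(r,\ell)$ probability proportional to $\exp(h\sum_iz_i)$. We call this the law with field $h$, and write $M(h)=\E z_i$, which does not depend on $i$.

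\begin{lemma}\label{lem:field}
Let $0<2h\le t<1$, and let $J_t$ contain each coordinate independently with probability $t$. Then
\[
\tanh h\le M(h)\le2h+\Prob\bigl(i\in\cl(J_t\setminus\{i\})\bigr).
\]
If $hd\ge1$, then also $\Cov(z)\succeq(1-2M(h))I$.
\end{lemma}

\begin{proof}
Give a pair $(J,z)$ weight $(e^{2h}-1)^{|J|}\mathbf 1_{\{z\in\mathcal C_J\}}$. The marginal of $z$ is the law with field $h$. Given $J$, the word $z$ is uniform on the group $\mathcal C_J$, so $\E[z_i\mid J]=\mathbf 1_{\{i\in\cl J\}}$. Adding a coordinate to $J$ multiplies $|\mathcal C_J|$ by $1$ or $1/2$. Hence the conditional probability that $i\in J$, given the rest of $J$, lies between $\tanh h$ and $1-e^{-2h}\le2h$. In particular, $J$ is stochastically dominated by $J_t$. Since $\cl$ is increasing, both bounds on $M(h)$ follow.

By double transitivity, $\Cov(z)$ is scalar on $\R\mathbf1$ and on $\mathbf1^\perp$. The quantity $\E[z_iz_l\mid J]$ is $0$ or $1$, and it is $1$ when $i,l\in\cl J$. So $\Cov(z\mid J)$ has nonnegative entries, and the eigenvalue on $\R\mathbf1$ is
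\[
d^{-1}\Var\Bigl(\sum_lz_l\Bigr)\ge\E\Var(z_i\mid J)=1-M(h).
\]
Let $\bar z=d^{-1}\sum_iz_i$. For $i\ne l$, the eigenvalue on $\mathbf1^\perp$ is $1-\E z_iz_l\ge1-\E\bar z^2$. Pairing $z$ with $-z$ and using concavity of $\tanh$ gives
\[
M(h)=\E\bigl[|\bar z|\tanh(hd|\bar z|)\bigr]\ge\tanh(hd)\,\E\bar z^2\ge\tfrac12\E\bar z^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $j\ge28$ be the smallest integer for which $\rho=2^{-j}$ satisfies $5\rho^{3/2}\le\kappa$. Then $\sqrt\rho\ge c\kappa^{1/3}$. Assume for now that $d=2^\ell$, with $\ell$ large in terms of $j$. By the central limit theorem we can choose $r=r(\ell)$ so that both $R(r,\ell)$ and $\widetilde R:=R(r,\ell-j)$ tend to $4\sqrt\rho$. Put $h_0=1/50$. For large $\ell$ we have $\widetilde R\le5\sqrt\rho\le h_0^2$.

\smallskip
\noindent\textbf{Step 1. Choose the field on the short code.}
Let $\widetilde M$ be the analogue of $M$ for $\mathcal C(r,\ell-j)$, which has length $n=\rho d$. The logarithm of its partition function at field $h$ is at least $hn$, because $\mathbf1$ is a codeword. It also equals $hn\widetilde M(h)$ plus an entropy that is at most $n\widetilde R$. Therefore $\widetilde M(h)\ge1-\widetilde R/h$. In particular $\widet M(2h_0)-\widetilde M(h_0)\le h_0$, and the mean value theorem provides $h\in[h_0,2h_0]$ with
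\begin{equation}
\widetilde M(h)\ge\tfrac12,\qquad n^{-1}\Var\Bigl(\sum_iz_i\Bigr)=\widetilde M'(h)\le1.
\label{eq:short}
\end{equation}

\noindent\textbf{Step 2. Choose the field on the long code.}
The function $\theta M(\theta)$ vanishes at $0$ and is at least $\rho/2$ at $\theta=\sqrt\rho$. So there is $\theta\in(0,\sqrt\rho\,]$ with
\begin{equation}
\theta M(\theta)=\rho h\widetilde M(h).
\label{eq:balance}
\end{equation}
Lemmas~\ref{lem:bec} and~\ref{lem:field}, with $t=2\sqrt\rho$, give $M(\theta)\le2\theta+o(1)$ as $\ell\to\infty$. Thus $M(\theta)\le3\sqrt\rho$ for large $\ell$, and \eqref{eq:balance} bounds $\theta$ from below. For large $\ell$ we obtain
\begin{equation}
\theta\ge h_0\sqrt\rho/6,\qquad M(\theta)\le3\theta,\qquad\theta d\ge1.
\label{eq:long}
\end{equation}

\noindent\textbf{Step 3. Construct the trap.}
Put $\sigma=\sqrt\theta$ and $b=h/\sigma$. Let $\alpha$ be uniform on $\sigma\mathcal C(r,\ell)$. Let $\beta$ be uniform on the vectors that equal $bz$ on $F$ and zero elsewhere, where $z\in\mathcal C(r,\ell)$ and $F$ is an affine subspace of codimension $j$. Affine permutations and multiplications by codewords generate a group of linear isometries that is transitive on each of the two supports. Hence $q_\alpha=\alpha$, the target is $p=\beta$, and it suffices to check the trap conditions at $x=\sigma\mathbf1$.

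The tilt $\alpha_x$ is the law of $\sigma z$, where $z$ has field $\theta$. Its mean is $\sigma M(\theta)\mathbf1$. By Lemma~\ref{lem:field} and \eqref{eq:long}, its covariance is at least $(\theta/2)I$.

Under $\beta_x$, the subspace $F$ is uniform, and the word on $F$ has field $\sigma b=h$. The mean is $\rho b\widetilde M(h)\mathbf1$, which equals $\sigma M(\theta)\mathbf1$ by \eqref{eq:balance}. The covariance is scalar on $\R\mathbf1$ and on $\mathbf1^\perp$. The law of the sum of the coordinates does not depend on $F$, so the first eigenvalue is $\rho b^2\widetilde M'(h)\le\rho b^2$. The trace is at most $\rho db^2$, so the second eigenvalue is at most $2\rho b^2$. Finally, by \eqref{eq:short}--\eqref{eq:long},
\[
2\rho b^2=\frac{2\rho h^2}\theta=\frac{2hM(\theta)}{\widetilde M(h)}\le24h_0\theta<\frac\theta2.
\]
Thus $(\alpha,\beta)$ is a trap.

\smallskip
\noindent\textbf{Step 4. Count the atoms and conclude.}
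There are at most $2^{j(\ell+1)}$ choices of $F$, and $2^{\widetilde R\rho d}$ words on each. For large $\ell$ this gives $\log|\supp p|\le5\rho^{3/2}d\le\kappa d$. Each atom of $\beta$ has at least $d/2$ zero coordinates, so
\[
\dist^2(\supp\alpha,\supp\beta)\ge\theta d/2\ge c\,\kappa^{1/3}d.
\]
For general $d$, perform the construction in the dimension $2^\ell\in(d/2,d]$. Lemma~\ref{lem:trap} completes the proof.
\end{proof}

\subsection{Targets with few atoms}

To prove Theorem~\ref{thm:few}, we construct traps of arbitrarily small diameter in $\R^4$, take a product of many of them, and then subsample the target.

\begin{lemma}\label{lem:block}
There are $c_1,C_1>0$ and $\sigma_0\in(0,1]$ with the following property. For $0<\sigma\le\sigma_0$ there is a trap $(\alpha,\beta)$ of probability measures on $\R^4$, supported in $\{\norm x\le C_1\sigma\}$, such that
\[
\dist(\supp\alpha,\supp\beta)\ge c_1\sigma,\qquad D^2(\varphi_\alpha-\varphi_\beta)\succeq c_1\sigma^6I\quad\text{on }\supp\alpha.
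\]
\end{lemma}

\begin{proof}
\noindent\textbf{Step 1. Find a quartic with many local minima.}
For $J\subset\{1,2,3,4\}$ write $u^J=\prod_{j\in J}u_j$. Put $e(u)=\sum_{|J|=3}u^J$ and
\[
f(u)=\sum_{j=1}^4(u_j^4-2u_j^2)+t\,e(u).
\]
For small $t>0$, this function has nondegenerate local minima $\xi_s^0=s-\frac t8\nabla e(s)+O(t^2)$, one for each $s\in\{\pm1\}^4$. We claim that, for small $t>0$, no nonzero polynomial of degree at most four vanishes together with its gradient at all these points.

Otherwise there are such polynomials $Q_t$, of unit norm, that converge to some $Q\ne0$ along a sequence $t\to0$. Write $Q=\sum_\gamma Q^{(\gamma)}(u)\prod_j(u_j^2-1)^{\gamma_j}$, where $Q^{(\gamma)}$ is multilinear of degree at most $4-2|\gamma|$. Since $Q$ and $\nabla Q$ vanish on $\{\pm1\}^4$, the terms with $|\gamma|\le1$ vanish. Hence $Q=\sum_{i,j}a_{ij}(u_i^2-1)(u_j^2-1)$ for a nonzero symmetric matrix $(a_{ij})$, and $\partial_i\partial_jQ(s)=8a_{ij}s_is_j$. Taylor expansion at $\xi_s^0$ gives
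\[
t^{-1}Q_t(s)\to0,\qquad t^{-1}s_i\partial_iQ_t(s)\to\sum_ja_{ij}s_j\partial_je(s)=\sum_{|J|=3}s^J\sum_{j\in J}a_{ij}.
\]
On the other hand, for $|J|=3$, every polynomial $H$ of degree at most four satisfies
\[
\sum_{s\in\{\pm1\}^4}s^J\bigl(s_i\partial_iH(s)-\mathbf 1_{\{i\in J\}}H(s)\bigr)=0.
\]
Indeed, by parity only the monomial $u^J$ could contribute, and its contribution is zero. Taking $H=Q_t/t$ and passing to the limit gives $\sum_{j\in J}a_{ij}=0$ for all $i$ and all four triples $J$. This forces $(a_{ij})=0$, which proves the claim. Fix such a $t$.

\smallskip
\noindent\textbf{Step 2. Match moments.}
In the dual of the space of polynomials of degree at most four, consider the convex cone generated by the evaluations at points other than the $\xi_s^0$. The functional $Q\mapsto\frac1{16}\sum_sQ(\xi_s^0)$ lies in its interior. If it did not, separation would give a nonzero $Q\ge0$ vanishing at every $\xi_s^0$, contrary to Step~1. We may therefore subtract small positive multiples of a spanning set of evaluations and remain in the cone. So the functional equals $Q\mapsto\sum_{y\in\mathcal Y}b_y^0Q(y)$, where $\mathcal Y$ is finite and avoids the $\xi_s^0$, all $b_y^0$ are positive, and the evaluations on $\mathcal Y$ span the dual space.

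Write $f=\sum_\gamma f_\gamma u^\gamma$ and fix a small $\eta>0$. A linear right inverse of the moment map provides weights $b_y(\xi,\sigma)$, polynomial in $(\xi,\sigma)$ and positive near $(\xi^0,0)$, such that
\[
\frac1{16}\sum_s\xi_s^\gamma-\sum_{y\in\mathcal Y}b_yy^\gamma=\eta\,\sigma^{8-2|\gamma|}\gamma!\,f_\gamma,\qquad|\gamma|\le4.
\]
Put $\alpha=\frac1{16}\sum_s\delta_{\sigma\xi_s}$ and $\beta=\sum_yb_y\delta_{\sigma y}$. Both have mass one, since $f(0)=0$.

\smallskip
\noindent\textbf{Step 3. Adjust the atoms.}
Expanding the exponentials gives $e^{\varphi_\alpha(\sigma u)}-e^{\varphi_\beta(\sigma u)}=\eta\sigma^8f(u)+O(\sigma^{10})$. Hence
\[
F(u;\xi,\sigma)=\eta^{-1}\sigma^{-8}(\varphi_\alpha-\varphi_\beta)(\sigma u)
\]
extends analytically to $\sigma=0$, with $F(u;\xi,0)=f(u)$. At $(\xi^0,0)$, the system $\nabla_uF(\xi_s;\xi,\sigma)=0$, $s\in\{\pm1\}^4$, has a block-diagonal Jacobian in $\xi$ with blocks $D^2f(\xi_s^0)\succ0$. The implicit function theorem gives a solution $\xi(\sigma)\to\xi^0$. At the atoms $\sigma\xi_s(\sigma)$, the gradient of $\varphi_\alpha-\varphi_\beta$ vanishes and its Hessian is $\eta\sigma^6(D^2f(\xi_s^0)+o(1))$. All the assertions follow.
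\end{proof}

Let $\Gamma_\alpha(x,z)=N_\alpha e^{x\cdot z-\varphi_\alpha(x)-\varphi_\alpha(z)}$. This is a positive definite kernel on $\R^d$, and $\alpha_x=\Gamma_\alpha(x,\cdot)\,q_\alpha$.

\begin{lemma}[Subsampling a trap]\label{lem:subsample}
Let $\Lambda\ge2$, and let $(\alpha,\beta)$ be a trap of probability measures supported in $\{\norm x\le\Lambda\}$. Suppose that for every $x\in\supp\alpha$,
\[
D^2(\varphi_\alpha-\varphi_\beta)(x)\succeq\Lambda^{-1}I,\qquad
\int\Gamma_\alpha(x,\cdot)^2\,dq_\alpha\le\Lambda,\qquad
\int\Bigl(\frac{d\beta_x}{d\beta}\Bigr)^2d\beta\le\Lambda.
\]
Then there is a trap $(\alpha',\beta')$ such that $\supp\beta'\subseteq\supp\beta$, $|\supp\beta'|\le\Lambda^{C_2}$, and every atom of $\alpha'$ is within $\Lambda^{-1}$ of $\supp\alpha$. Here $C_2$ is universal.
\end{lemma}

\begin{proof}
Let $\tau=\Lambda^{-L}$, where $L$ is a sufficiently large universal constant. In this proof, $a\lesssim b$ means $a\le\Lambda^Cb$ with a universal $C$ that does not depend on $L$.

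\smallskip
\noindent\textbf{Step 1. Sample the target.}
Let $\beta'$ be the empirical measure of $\lceil\tau^{-4}\rceil$ independent samples from $\beta$. Define
\[
e(x)=\Bigl\lVert\int(1,y,yy^\top)\,\frac{d\beta_x}{d\beta}(y)\,(\beta'-\beta)(dy)\Bigr\rVert,
\]
using the Frobenius norm for the last component. The hypotheses give $\E e(x)^2\lesssim\tau^4$ on $\supp\alpha$. Fix a sample with $\int e^2\,dq_\alpha\lesssim\tau^4$, and let $G=\{x\in\supp\alpha:e(x)\le\tau\}$. Then $q_\alpha(G^c)\lesssim\tau^2$. For $x\in G$, the means and covariances of $\beta'_x$ and $\beta_x$ differ by $\lesssim\tau$.

\smallskip
\noindent\textbf{Step 2. Discard the other atoms.}
Let $\alpha^0=\alpha|_G$. By Cauchy--Schwarz, $\alpha_x(G^c)\lesssim\tau$ for every $x\in\supp\alpha$. Since $\alpha^0_x$ is $\alpha_x$ conditioned on $G$, its mean and covariance differ from those of $\alpha_x$ by $\lesssim\tau$. Thus, for $x\in G$,
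\begin{equation}
\norm{\nabla(\varphi_{\alpha^0}-\varphi_{\beta'})(x)}\lesssim\tau,\qquad
H_x:=D^2(\varphi_{\alpha^0}-\varphi_{\beta'})(x)\succeq(2\Lambda)^{-1}I.
\label{eq:approx}
\end{equation}
Write $\varphi$, $q$, $\Gamma$ for the objects associated with $\alpha^0$. On $G$ we have $e^{\varphi-\varphi_\alpha}\in[\frac12,1]$, and $N_{\alpha^0}/N_\alpha\in[\frac14,1]$. Hence $q\le4q_\alpha$ and $\Gamma\le4\Gamma_\alpha$ on $G\times G$, so that $\int\Gamma(x,\cdot)^2dq\le64\Lambda$ for $x\in G$.

\smallskip
\noindent\textbf{Step 3. Restore stationarity.}
For $u:G\to\R^d$, put $\norm u_\infty=\max_x\norm{u_x}$ and
\[
\alpha^u=\sum_{z\in G}\alpha(\{z\})\,e^{-u_z\cdot\nabla\varphi(z)}\delta_{z+u_z},\qquad
\Phi(u)_x=\nabla(\varphi_{\alpha^u}-\varphi_{\beta'})(x+u_x).
\]
The first term in $\Phi(u)_x$ is the average of $z+u_z$ under weights proportional to
\[
\alpha(\{z\})\exp\bigl((x+u_x)\cdot(z+u_z)-u_z\cdot\nabla\varphi(z)\bigr).
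\]
On $\{\norm u_\infty\le1\}$, the first two derivatives of the exponent with respect to $u$ have norm at most $C\Lambda$. Derivatives of such averages are sums of cumulants of bounded quantities. The same holds for the term involving $\beta'$, and for the corresponding covariances. So on this ball $\norm{D^2\Phi}\lesssim1$, and $u\mapsto D^2(\varphi_{\alpha^u}-\varphi_{\beta'})(x+u_x)$ has Lipschitz constant $\lesssim1$. These bounds do not depend on $|G|$ or $d$.

Differentiating at $u=0$ gives $(D\Phi(0)u)_x=H_xu_x+(\mathcal Nu)_x$, where
\begin{align*}
(\mathcal Nu)_x&=\int\nabla_x\nabla_z^\top\Gamma(x,z)\,u_z\,q(dz),\\
\nabla_x\nabla_z^\top\Gamma&=\bigl[I+(z-\nabla\varphi(x))(x-\nabla\varphi(z))^\top\bigr]\Gamma.
\end{align*}
Since $\Gamma$ is positive definite, taking difference quotients shows that $\mathcal N\succeq0$ on $L^2(q;\R^d)$. Hence $g=D\Phi(0)u$ satisfies $\norm u_2\le2\Lambda\norm g_2\le2\Lambda\norm g_\infty$. By Cauchy--Schwarz and Step~2, $\norm{\mathcal Nu}_\infty\lesssim\norm u_2$. Therefore
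\[
\norm u_\infty\le2\Lambda\bigl(\norm g_\infty+\norm{\mathcal Nu}_\infty\bigr)\lesssim\norm g_\infty.
\]
So $D\Phi(0)$ is invertible, with inverse of norm $\lesssim1$.

On the ball $\{\norm u_\infty\le\sqrt\tau\}$, the map $u\mapsto u-D\Phi(0)^{-1}\Phi(u)$ has Lipschitz constant $\lesssim\sqrt\tau$. By \eqref{eq:approx}, its value at $0$ has norm $\lesssim\tau$. For large $L$ it is a contraction of this ball into itself. At its fixed point $\Phi(u)=0$, and the Hessians in \eqref{eq:approx} have changed by $\lesssim\sqrt\tau$, so they remain positive definite. Take $\alpha'=\alpha^u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $n=\lfloor d/4\rfloor$ and $\sigma=(c_0k/d)^{1/4}$, where $c_0\le\sigma_0^4$ will be fixed below. Let $(\alpha,\beta)$ be the $n$-fold product of the trap in Lemma~\ref{lem:block}. The functions $\varphi$ add over the factors, so this is a trap with the same Hessian bound $c_1\sigma^6$. Its supports lie in $\{\norm x\le C_1\sigma\sqrt n\}$ and are at distance at least $c_1\sigma\sqrt n$.

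For $x\in\supp\alpha$, each of the densities $\Gamma_\alpha(x,\cdot)$ and $d\beta_x/d\beta$ is a product of $n$ independent factors. Every factor has mean $1$ and equals $1+O(\sigma^2)$. The second moments of both densities are thus at most $(1+C\sigma^4)^n\le e^{C_3c_0k}$, with $C_3$ independent of $c_0$. Fix $c_0$ so that also $C_2C_3c_0\le1/2$.

We may assume $k\ge1$, so that $\sigma^{-6}\le(d/c_0)^{3/2}$. Lemma~\ref{lem:subsample} then applies with $\Lambda=C_4d^2e^{C_3c_0k}$ for a large universal $C_4$, and we may arrange that $\Lambda^{-1}\le c_1\sigma/2$. If $C_0$ is large enough, the resulting trap satisfies
\[
|\supp\beta'|\le(C_4d^2)^{C_2}e^{k/2}\le e^k,\qquad
\dist^2(\supp\alpha',\supp\beta')\ge\tfrac14c_1^2\sigma^2n\ge c\sqrt{dk}.
\]
Lemma~\ref{lem:trap} gives the required target and initial law.
\end{proof}

\section{Conclusion}

For targets of intrinsic dimension $k$ in $\R^d$, the long-time squared error of the Sinkhorn flow is at most $C\varepsilon d^{2/3}k^{1/3}$. This is the exact worst-case order for each fixed ratio $k/d\le1$ in high dimension. Even targets with polynomially many atoms can have error at least $c\varepsilon\sqrt{d\log d}$.

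Two questions remain. For $k$ of order $\log d$, we do not know where the worst-case exponent of $d$ lies between $1/2$ and $2/3$. Also, our lower bounds use initial densities concentrated near a trap, and a standard initialization chosen independently of the target might admit better guarantees.

\begin{thebibliography}{99}
\bibitem{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{ccl} G. Carlier, L. Chizat, and M. Laborde. Displacement smoothness of entropic optimal transport. \emph{ESAIM Control Optim. Calc. Var.} 30, 2024.
\bibitem{es} R. G. Edwards and A. D. Sokal. Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{feng} A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.
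\bibitem{feydy} J. Feydy, T. S\'ejourn\'e, F.-X. Vialard, S. Amari, A. Trouv\'e, and G. Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. \emph{AISTATS}, 2019.
\bibitem{genevay} A. Genevay, G. Peyr\'e, and M. Cuturi. Learning generative models with Sinkhorn divergences. \emph{AISTATS}, 2018.
\bibitem{groppe} M. Groppe and S. Hundrieser. Lower complexity adaptation for empirical entropic optimal transport. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{wflow} J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, and E. J. Cand\`es. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.
\bibitem{hl} M. Hardion and T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726, 2026.
\bibitem{he} P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, and S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.
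\bibitem{kudekar} S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. \c{S}a\c{s}o\u{g}lu, and R. Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inform. Theory} 63, 2017.
\bibitem{lin} Z. Lin and P. Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008, 2026.
\bibitem{nutz} M. Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University, 2022.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{reeves} G. Reeves and H. D. Pfister. Reed--Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{russo} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
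\bibitem{samorodnitsky} A. Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem{sliced} Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.
\bibitem{stromme} A. J. Stromme. Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398, 2023.
\bibitem{xu} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
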